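# A SHORT CONVERGENCE PROOF FOR A DERIVATIVE-FREE CUBIC REGULARIZATION METHOD FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems for Huang's derivative-free cubic regularization method for $F(x)=0$. Suppose that $F$ is twice continuously differentiable, and that the initial level set of $\Phi=\frac12\|F\|^2$ and the Hessians of the interpolation models are bounded. Then the method reaches a stationary point of $\Phi$, or $\nabla\Phi(x_k)\to0$. If the Jacobian is nonsingular at a limit point, then that point solves the system and the whole sequence converges to it. The rate is quadratic under the usual stopping rule for the subproblem. The proof rests on the monotonicity of $M\Phi(x_k)-\|\nabla\Phi(x_k)\|^2$ for a suitable constant $M$, and on one acceptance lemma shared by the global and the local analysis.

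**Keywords.** Cubic regularization; Derivative-free method; Global convergence; Nonlinear equations; Quadratic convergence.

## 1. INTRODUCTION

This paper concerns the system
$$F(x)=0, \tag{1.1}$$
where $F=(f_1,\dots,f_n)^\top:\mathbb R^n\to\mathbb R^n$ is smooth but only its values can be computed. Model-based methods replace the missing derivatives by those of interpolating polynomials; see, e.g., [1]. In [2], Zhang, Conn, and Scheinberg minimized $\Phi=\frac12\|F\|^2$ by a trust region method with one model for each $f_i$. Its local rate was studied in [3], and a simplified method was given in [4]. Cartis, Gould, and Toint developed adaptive cubic regularization in [5], and a finite-difference version in [6]. For exact Jacobians, Bellavia and Morini [7] proved quadratic convergence of the cubically regularized Gauss–Newton method under an error bound condition, which is weaker than the nonsingularity assumed here.

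In [8], Huang combined componentwise interpolation with cubic regularization. The main results there are that $\nabla\Phi(x_k)\to0$ [8, Theorem 3.14, Corollary 3.15], and that near a nonsingular solution the iterations become very successful and converge quadratically [8, Theorem 4.6, Corollary 4.8]. The analysis follows the pattern of [5] and has fourteen lemmas, eight of them stated without proof.

Our goal is to prove these results, for the same algorithm, from three short lemmas that are all proved here. As in [8], we assume that $F$ is $C^2$, that the initial level set and the model Hessians are bounded, and, for the rate, that the subproblems are solved accurately enough. The local results concern a limit point of the iterates, a requirement that is implicit in [8] (see Remark 4.5). There are three simplifications.

First, the customary global proof shows that the lower limit of the gradient norms is zero, and then excludes oscillation by a second argument. That argument sums the steps between two interlaced subsequences [5, 8], or until the iterates leave a ball [9, Theorem 4.6]. The recent treatment [10] also relies on the classical proofs for this step. It is avoided in [11] by restricting the parameter update, a restriction that the present method does not satisfy. We observe instead that $M\Phi(x_k)-\|\nabla\Phi(x_k)\|^2$ is nonincreasing, so the gradient norms are known to converge from the outset. A related control of the increments of the squared gradient norm is used for stochastic gradient methods in [12, Corollary 4.12].

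Second, the acceptance ratio is analyzed twice in [5, 8], once globally and once locally through the Hessian of the objective. We analyze it once, through the error in the linearized residual, and never compare the model Hessian with $\nabla^2\Phi$.

Third, we read the rate off the same residual, as is usual for inexact Newton and Levenberg–Marquardt methods [13, 14]. This replaces the long estimate of the next model gradient in [8, Lemma 4.7].

The proof also needs fewer hypotheses. The subproblem stopping rule [8, Assumption 3.9] is used only for the rate, and the optimality condition [8, (4.4)] on the step is not used at all.

Section 2 describes the models and the algorithm. Section 3 proves the three lemmas and global convergence, and Section 4 treats local convergence. Since the method is unchanged, we refer to [8] for numerical results.

Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathscr B(x;\Delta)$ is a closed ball, and $\nabla F$ is the Jacobian. We write $F_k=F(x_k)$ and $\Phi_k=\Phi(x_k)$. Constants implied by $O(\cdot)$ do not depend on $k$.

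## 2. PRELIMINARIES

The method seeks to minimize $\Phi(x)=\frac12\|F(x)\|^2$, whose gradient is $\nabla F(x)^\top F(x)$. It uses sampling sets of a fixed size $N_p$, where $n+1\le N_p\le (n+1)(n+2)/2$.

A set $Y$ in a ball $\mathscr B$ is *$\Lambda$-poised* if its Lagrange polynomials $\ell_y$, $y\in Y$, exist and satisfy $|\ell_y|\le\Lambda$ on $\mathscr B$. They are taken in the ordinary sense or in the minimum Frobenius norm sense [1]. In both cases $p=\sum_{y\in Y}p(y)\ell_y$ for every affine $p$, since $p$ interpolates itself and has zero Hessian. Hence
$$\max_{\mathscr B}|p|\le N_p\Lambda\max_Y|p|\quad\text{for every affine }p. \tag{2.1}$$
We need no other property of poised sets.

A *model of radius $\Delta_k>0$* at $x_k$ is built from a set $Y_k\ni x_k$ that is $\Lambda$-poised in $\mathscr B(x_k;\Delta_k)$, and from polynomials $q_i$ of degree at most two that agree with $f_i$ on $Y_k$. Let $J_k$ be the matrix with rows $\nabla q_i(x_k)^\top$, and put
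$$\phi_k(s)=\tfrac12\|F_k+J_ks\|^2+\tfrac13\sigma_k\|s\|^3,\qquad g_k=\nabla\phi_k(0)=J_k^\top F_k. \tag{2.2}$$
This is the cubic model of [8], whose quadratic term has the matrix $J_k^\top J_k$.

**Algorithm A** (Huang [8]).

**Step 0.** Take $x_0\in\mathbb R^n$, $\Delta_0\in(0,1]$, and parameters $\sigma_0,\beta,\kappa_\Delta>0$, $\varepsilon,\gamma_3\in(0,1)$, $0<\eta_1\le\eta_2<1$, and $1<\gamma_1<\gamma_2$. Put $k=0$.

**Step 1.** Build a model of radius $\Delta_k$ at $x_k$.

**Step 2.** If $\|g_k\|\le\varepsilon$, reduce the radius and rebuild the model as necessary, so that $\Delta_k\le\beta\|g_k\|$.

**Step 3.** Find $s_k$ with $\phi_k(s_k)\le\min_{\alpha\ge0}\phi_k(-\alpha g_k)$, and put $d_k=\phi_k(0)-\phi_k(s_k)$.

**Step 4.** If $\Delta_k>\kappa_\Delta\min\{\|s_k\|,\|g_k\|\}$, replace $\Delta_k$ by $\gamma_3\Delta_k$ and return to Step 1.

**Step 5.** Let $\rho_k=(\Phi_k-\Phi(x_k+s_k))/d_k$. If $\rho_k\ge\eta_1$, accept the step and put $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$. Choose
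$$\sigma_{k+1}\in\begin{cases}(0,\sigma_k], & \rho_k>\eta_2\quad\text{(very successful)},\\ [\sigma_k,\gamma_1\sigma_k], & \eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k], & \rho_k<\eta_1.\end{cases}$$

**Step 6.** Put $\Delta_{k+1}=\Delta_k$, increase $k$ by one, and return to Step 1.

The way in which Step 2 and the updates of $Y_k$ are implemented does not affect the theorems. After Step 2 we have $g_k\ne0$, and hence $d_k>0$. Therefore $\{\Phi_k\}$ is nonincreasing. All radii are at most $1$, and on reaching Step 5,
$$\Delta_k\le\kappa_\Delta\min\{\|s_k\|,\|g_k\|\}. \tag{2.3}$$

## 3. MODEL PROPERTIES AND GLOBAL CONVERGENCE

The following two assumptions are Assumptions 3.2 and 3.3 of [8]. They are in force for the rest of the paper.

**Assumption 3.1.** $F$ is of class $C^2$, and the set $\{x:\Phi(x)\le\Phi_0\}$ is bounded.

**Assumption 3.2.** There is a constant $\kappa_H$ such that every model built by the algorithm satisfies $\|\nabla^2q_i\|\le\kappa_H$ for all $i$.

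Fix a closed ball containing all points within distance $1$ of the level set. Let $L$ bound $\|\nabla F\|$, $\|\nabla^2\Phi\|$, and every $\|\nabla^2f_i\|$ on this ball. We begin with the standard interpolation error bound (cf. [1]), which is needed only at the point $x_k$.

**Lemma 3.3.** *Every model satisfies $\|J_k-\nabla F(x_k)\|\le\kappa\Delta_k$, where $\kappa=\frac12\sqrt n\,N_p\Lambda(\kappa_H+L)$. In particular, $\|J_k\|\le L+\kappa$ and $\|g_k\|\le(L+\kappa)\|F_k\|$.*

*Proof.* The function $h=q_i-f_i$ vanishes on $Y_k$, and $x_k\in Y_k$. By Taylor's theorem, the affine function $p(y)=\nabla h(x_k)^\top(y-x_k)$ satisfies $|p|\le\frac12(\kappa_H+L)\Delta_k^2$ on $Y_k$. Its maximum on $\mathscr B(x_k;\Delta_k)$ is $\Delta_k\|\nabla h(x_k)\|$. Thus (2.1) bounds the norm of each row of $J_k-\nabla F(x_k)$ by $\kappa\Delta_k/\sqrt n$. □

The next lemma contains the usual Cauchy estimates (cf. [5]). As in [15], the quantity
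$$r_k=\sqrt{3\|g_k\|/\sigma_k}$$
plays the role of a trust region radius.

**Lemma 3.4.** *There is a constant $c>0$ such that every step computed in Step 3 satisfies*
$$d_k\ge c\|g_k\|\min\{\|g_k\|,r_k\},\qquad \|s_k\|\le r_k,\qquad \|F_k+J_ks_k\|\le\|F_k\|. \tag{3.1}$$

*Proof.* Let $b=\max\{2,(L+\kappa)^2\}$ and $t=\min\{\|g_k\|,r_k\}/b$. Comparing $s_k$ with $-tg_k/\|g_k\|$ gives
$$d_k\ge t\left(\|g_k\|-\tfrac12bt-\tfrac13\sigma_kt^2\right)\ge t\|g_k\|\left(1-\tfrac12-\tfrac14\right),$$
which is the first bound with $c=1/(4b)$. The second follows from
$$0<d_k\le\|g_k\|\|s_k\|-\tfrac13\sigma_k\|s_k\|^3, \tag{3.2}$$
and the third from $\phi_k(s_k)\le\phi_k(0)$. □

These lemmas also show that the inner loops are finite when $\nabla\Phi(x_k)\ne0$. Indeed, if the radius tends to zero with $x_k$ and $\sigma_k$ fixed, then $g_k\to\nabla\Phi(x_k)$. By (3.1) and (3.2), $\|s_k\|\ge c\min\{\|g_k\|,r_k\}$ stays away from zero as well. So every sufficiently small radius passes the tests in Steps 2 and 4.

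Hence the algorithm reaches a stationary point of $\Phi$ or generates an infinite sequence. From now on we consider an infinite sequence, and all quantities have their values at Step 5. Lemma 3.3 and (2.3) give
$$\|J_k-\nabla F(x_k)\|=O(\min\{\|s_k\|,\|g_k\|\}). \tag{3.3}$$
Consequently,
$$\|\nabla\Phi(x_k)\|\le\|g_k\|+\|J_k-\nabla F(x_k)\|\,\|F_0\|=O(\|g_k\|), \tag{3.4}$$
and, by Taylor's theorem,
$$e_k\overset{\rm def}{=}\|F(x_k+s_k)-F_k-J_ks_k\|=O(\|s_k\|^2)\quad\text{whenever }\|s_k\|\le1. \tag{3.5}$$

The following acceptance lemma serves both the global and the local analysis.

**Lemma 3.5.** *Suppose that $s_k\to0$ and $\|F_k\|+\|s_k\|=O(\|g_k\|)$ along an infinite index set $\mathscr K$. Then every sufficiently large $k\in\mathscr K$ is very successful.*

*Proof.* For large $k\in\mathscr K$, the third bound in (3.1) and (3.5) give
$$(1-\rho_k)d_k=\Phi(x_k+s_k)-\phi_k(s_k)\le\|F_k\|e_k+\tfrac12e_k^2=O(\|g_k\|\|s_k\|^2).$$
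Since $\|s_k\|\le r_k$ and $\|s_k\|=O(\|g_k\|)$, the first bound in (3.1) gives $\|g_k\|\|s_k\|=O(d_k)$. Thus $1-\rho_k\le O(\|s_k\|)$, and eventually $\rho_k>\eta_2$. □

We can now prove global convergence.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, $\lim_{k\to\infty}\|\nabla\Phi(x_k)\|=0$.*

*Proof.* Put $a_k=\|\nabla\Phi(x_k)\|$. By (3.4) and (3.1), $a_k\min\{a_k,L\|s_k\|\}=O(d_k)$. An accepted step has $\Phi_k-\Phi_{k+1}\ge\eta_1d_k$, so there is a constant $M$ such that every accepted step satisfies
$$a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1})\le2a_k\min\{a_k,L\|s_k\|\}\le M(\Phi_k-\Phi_{k+1}).$$
For a rejected step both ends are zero. Hence the bounded sequence $M\Phi_k-a_k^2$ is nonincreasing. Since $\{\Phi_k\}$ converges, so does $\{a_k\}$.

Suppose that its limit is positive. Then $\inf_k\|g_k\|>0$ by (3.4). The sequence $\{\sigma_k\}$ cannot be bounded. If it were, (3.1) would give $\inf_kd_k>0$, only finitely many steps could be accepted, and Step 5 would force $\sigma_k\to\infty$.

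So there is an infinite set $\mathscr K$ along which $\sigma_k<\sigma_{k+1}\to\infty$. Since $\sigma_k\ge\sigma_{k+1}/\gamma_2$ and $\{g_k\}$ is bounded, $\|s_k\|\le r_k\to0$ along $\mathscr K$. Lemma 3.5 applies because $\inf_k\|g_k\|>0$. It gives $\sigma_{k+1}\le\sigma_k$ for large $k\in\mathscr K$, a contradiction. □

## 4. LOCAL CONVERGENCE

We now turn to the behavior near a nonsingular solution. The second assumption below is [8, Assumption 3.9], and it is needed only for the rate.

**Assumption 4.1.** The sequence $\{x_k\}$ has a limit point $x_*$ at which $\nabla F(x_*)$ is nonsingular.

**Assumption 4.2.** For some $\kappa_\theta\in(0,1)$ and all $k$, $\|\nabla\phi_k(s_k)\|\le\kappa_\theta\min\{1,\|s_k\|\}\|g_k\|$.

**Theorem 4.3.** *Under Assumptions 3.1, 3.2, and 4.1, we have $F(x_*)=0$, $x_k\to x_*$, and $\|s_k\|=O(\|F_k\|)$. Moreover, every sufficiently late iteration is very successful, and $\{\sigma_k\}$ is bounded.*

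*Proof.* Theorem 3.6 gives $\nabla F(x_*)^\top F(x_*)=0$, so $F(x_*)=0$. As $\|F_k\|$ is nonincreasing, $F_k\to0$. Then $g_k\to0$ by Lemma 3.3, and $J_k-\nabla F(x_k)\to0$ by (3.3).

Let $3\mu$ be the smallest singular value of $\nabla F(x_*)$. Choose $\delta>0$ such that $\|\nabla F(x)-\nabla F(x_*)\|\le\mu$ on $\mathscr B=\mathscr B(x_*;\delta)$. Suppose that $x_k\in\mathscr B$ and that $k$ is so large that $\|J_k-\nabla F(x_k)\|\le\mu$ and $3\|F_k\|\le\mu\delta$. Then the singular values of $J_k$ are at least $\mu$, and
$$\mu\|x_k-x_*\|\le\|F_k\|,\qquad \mu\|F_k\|\le\|g_k\|,\qquad \mu\|s_k\|\le\|J_ks_k\|\le2\|F_k\|. \tag{4.1}$$
The first bound comes from integrating $\nabla F$ from $x_*$ to $x_k$, the second from $g_k=J_k^\top F_k$, and the third from (3.1). Hence
$$\|x_{k+1}-x_*\|\le\|x_k-x_*\|+\|s_k\|\le3\|F_k\|/\mu\le\delta.$$
Since $x_*$ is a limit point, induction shows that $x_k\in\mathscr B$ and (4.1) hold for all large $k$. Thus $x_k\to x_*$ and $\|s_k\|=O(\|F_k\|)$, and Lemma 3.5 applies to the whole sequence. All late iterations are therefore very successful, and $\{\sigma_k\}$ is eventually nonincreasing. □

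**Corollary 4.4.** *If Assumption 4.2 also holds, then*
$$\|F_{k+1}\|=O(\|F_k\|^2)\quad\text{and}\quad\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2).$$
*In particular, $\|F_{k+1}\|/\|F_k\|\to0$ and $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$.*

*Proof.* By (2.2), $J_k^\top(F_k+J_ks_k)=\nabla\phi_k(s_k)-\sigma_k\|s_k\|s_k$. For large $k$, Assumption 4.2, Lemma 3.3, and Theorem 4.3 therefore give
$$\mu\|F_k+J_ks_k\|\le\kappa_\theta\|s_k\|\|g_k\|+\sigma_k\|s_k\|^2=O(\|F_k\|^2).$$
The step is accepted, so (4.1) and (3.5) yield
$$\mu\|x_{k+1}-x_*\|\le\|F_{k+1}\|\le\|F_k+J_ks_k\|+e_k=O(\|F_k\|^2).$$
Finally, $\|F_k\|\le L\|x_k-x_*\|$. The two quotients are defined because $g_k\ne0$ implies $F_k\ne0$. □

**Remark 4.5.** The local assumptions in [8] are that $F(x_*)=0$ and that $\nabla F(x_*)$ is nonsingular. Convergence of the iterates to $x_*$ is used there implicitly, for instance in the proofs of Lemma 4.3 and Theorem 4.6. Assumption 4.1 asks for less than this.

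Some link between $x_*$ and the iterates is necessary, even when the solution is unique. The function $F(x)=x^3-3x+3$ has exactly one real zero, which is simple and lies in $(-3,-2)$. Start at $x_0=\frac12$ with linear interpolation and exact subproblem solutions. No iterate lies in $[-1,0]$, where $F\ge3>F(x_0)>0$. If $\sigma_0$ is large and $\sigma_k$ is never decreased, Lemmas 3.3 and 3.4 give $|s_k|<1$. Every iterate is then positive, so $F(x_k)\ge1$ for all $k$.
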